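# Portfolios of independent Beta assets under risk aversion: Guaranteed holdings and efficient sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent assets have Beta$(\alpha_1,\beta_1)$ and Beta$(\alpha_2,\beta_2)$ returns, the second mean is at least the first, and short sales are excluded. We ask how much of the second asset every risk-averse expected-utility investor holds. We show that the infimum of the ratio of the two holdings lies between $\min(1,\alpha_2/\alpha_1)$ and $\alpha_2/\alpha_1$. Hence an asset receives at least half of the wealth of every such investor if and only if it second-order stochastically dominates the other. When neither asset dominates, the efficient shares of the second asset form exactly the interval $[\alpha_2/(\alpha_1+\alpha_2),1]$. When one dominates, we characterize the pairs for which the infimum equals $\alpha_2/\alpha_1$, provided $\max(\beta_1,\beta_2)\ge1$, and we bound the gap when one density is log-concave. Applications cover a risk-free asset, markets with many independent Beta assets, and mean-variance portfolios that all risk averters reject.

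# 1 | INTRODUCTION

Since Rothschild and Stiglitz [1], it has been known that *preferring* an asset and *buying more* of it are different things. If $X_2$ second-order stochastically dominates $X_1$, every risk-averse investor would rather hold $X_2$ alone than $X_1$ alone. Some of them may nevertheless buy less of $X_2$ than of $X_1$ when the alternative is a risk-free asset. Some may also put most of their wealth in $X_1$ when both assets are available and independent (see [2]).

Braouezec and Cagnol [3] place the Beta distributions in a bounded mean-variance domain, the $MV$-dome, and order them by second-order stochastic dominance (SSD). They find that a higher mean at the same variance need not give a comparable distribution. They then use the order to bound the demand for a single Beta asset. That step passes from preference to demand, so it requires some special property of the distributions.

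Suppose now that two points of the dome are on sale together. If one dominates the other, does it receive the larger share? If neither dominates, is there anything on which all risk averters still agree?

**Aim of the paper.** We answer these questions for independent assets. The difficulty is that a portfolio of Beta assets is not Beta distributed, so the order on the dome does not compare portfolios. We study the *guaranteed ratio* $\rho$, the largest number such that every risk averter invests at least $\rho$ times as much in $X_2$ as in $X_1$.

**Contribution of the paper.** Let $X_i\sim\text{Beta}(\alpha_i,\beta_i)$ be independent, with means $m_1\le m_2$. Our main result (Theorem 1) is

$$\min\Big(1,\frac{\alpha_2}{\alpha_1}\Big)\le\rho\le\frac{\alpha_2}{\alpha_1}.$$

If $X_2$ dominates $X_1$, the lower bound is one, which is the so-called 50% rule. If the assets are not comparable, the bounds coincide, and we obtain the efficient set exactly (Corollary 1).

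For $\alpha_1<\alpha_2$ we go beyond the 50% rule. If $\max(\beta_1,\beta_2)\ge1$, then $\rho=\alpha_2/\alpha_1$ exactly when $(\beta_1-1)/\alpha_1\ge(\beta_2-1)/\alpha_2$ (Theorem 2). If one density is log-concave, the relative gap between $\rho$ and $\alpha_2/\alpha_1$ is at most $1/(1+2\sqrt{\alpha_1\beta_1})$ (Theorem 3). We also prove that, inside the dome, SSD is equivalent to a larger demand by all risk averters at every risk-free rate (Theorem 4), and we extend the bounds to $n$ independent assets (Theorem 5).

**Related literature.** Hadar and Seo [2] obtain the 50% rule under stochastic dominance by restricting the utility function. For all risk averters, it is known under the likelihood ratio order (Landsberger and Meilijson [4]) and under the reversed hazard rate order (Kijima and Ohnishi [5]). The comparisons of non-identically distributed weighted sums in [6] also assume the likelihood ratio order. These orders imply first-order dominance, so they cover neither mean-preserving spreads nor non-comparable pairs.

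Shalit and Yitzhaki [7], Clark and Jokung [8] and Denuit and Eeckhoudt [9] give general criteria for a minimum share, in the form of a continuum of inequalities on the joint distribution. Lemma 2 below is such a criterion, and our work consists in deciding when it holds. With a risk-free asset, the general criterion is due to Gollier [10, 11], and sufficient conditions on the density ratio appear in [12]. The ranking of single prospects within parametric families goes back to Ali [13], and the Beta case follows from [14]. We are not aware of an earlier determination of efficient portfolios of Beta assets.

**Organization of the paper.** Section 2 sets up the problem. Section 3 treats two assets with the same mean, and Section 4 the whole dome. Section 5 contains the applications. Standard formulas are collected in Appendix A and the longer proofs in Appendix B.

# 2 | NOTATIONS, DEFINITIONS AND PRELIMINARY RESULTS

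The rates of return $X_i\sim\text{Beta}(\alpha_i,\beta_i)$ are independent throughout, with $\alpha_i,\beta_i>0$ and densities $f_i$. We write $D(x)=x(1-x)$ for the parabola bounding the dome, and $z_i=\alpha_i+\beta_i$. The mean and the variance of $X_i$ are

$$m_i=\frac{\alpha_i}{z_i},\qquad v_i=\frac{D(m_i)}{z_i+1}.$$

The density $f_i$ is log-concave if and only if $\alpha_i,\beta_i\ge1$. We write $X_1\preccurlyeq_{\rm ssd}X_2$ when $\mathbb E(t-X_2)_+\le\mathbb E(t-X_1)_+$ for all $t$. The following fact is not new.

**Lemma 1** *$X_1\preccurlyeq_{\rm ssd}X_2$ if and only if $m_1\le m_2$ and $\alpha_1\le\alpha_2$.*

Sufficiency is contained in [14, Lemmas 3 and 6]. For necessity, take $t=1$, and then note that $\mathbb E(t-X_i)_+$ is of exact order $t^{\alpha_i+1}$ as $t\downarrow0$.

An *investor* is a function $u\in C^2([0,1])$ of the rate of return, with $u'>0$ and $u''<0$. The set of investors is $\mathcal U$. For $\gamma\in[0,1]$, let $S_\gamma=(1-\gamma)X_1+\gamma X_2$. The function $\gamma\mapsto\mathbb Eu(S_\gamma)$ is strictly concave, so it has a unique maximizer $\gamma_u$. With the convention $1/0=\infty$, define

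$$\rho=\rho(X_1,X_2)=\inf_{u\in\mathcal U}\frac{\gamma_u}{1-\gamma_u},\qquad\qquad \hat\gamma=\frac{\alpha_2}{\alpha_1+\alpha_2}.$$

A share $\gamma$ is *efficient* if no other share is weakly preferred by all investors and strictly preferred by one.

Given $a,b>0$ with $a+b=1$, we put

$$S=aX_1+bX_2,\qquad\Delta=X_2-X_1,\qquad H(s)=\mathbb E\big[\Delta\,\mathbf 1_{\{S\le s\}}\big].$$

Thus $X_1=S-b\Delta$ and $X_2=S+a\Delta$. The next lemma is the criterion of [7, 9] in our notation.

**Lemma 2** *The following statements are equivalent.*

*(i) $\rho\ge b/a$.*

*(ii) $\mathbb E[\Delta u'(S)]\ge0$ for all $u\in\mathcal U$.*

*(iii) $H\ge0$ on $[0,1]$.*

*If they hold and $m_1<m_2$, then $\gamma_u>b$ for all $u\in\mathcal U$.*

**Proof.** See Appendix B.

Investors with constant absolute risk aversion (CARA), $u(x)=-e^{-\lambda x}$, provide upper bounds on $\rho$.

**Lemma 3** *If $m_1>m_2$, then $\rho=0$. In all cases $\rho\le\alpha_2/\alpha_1$, and equality requires*

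$$\frac{\beta_1-1}{\alpha_1}\ge\frac{\beta_2-1}{\alpha_2}.\tag{1}$$

**Proof.** See Appendix B.

The share $\hat\gamma$ has a simple meaning. For $0<\gamma<1$ and $s\downarrow0$, the probability that $S_\gamma\le s$ is asymptotically proportional to $(1-\gamma)^{-\alpha_1}\gamma^{-\alpha_2}s^{\alpha_1+\alpha_2}$, and $\hat\gamma$ minimizes this expression. It is the portfolio that best avoids the worst outcomes.

# 3 | ELEMENTARY THEORY: TWO ASSETS WITH THE SAME MEAN

In this section $m_1=m_2=m$, so both assets lie on one vertical segment of the dome and $\hat\gamma=z_2/(z_1+z_2)$. For $k>0$ and $g\in C^1([0,1])$, let

$$L_kg(s)=k\,g(s)+\big(s-\tfrac12\big)g'(s).$$

We apply the Stein identity of the Beta distribution to each asset. The same parabola $D$ appears in both identities, and for two particular portfolios their difference takes a useful form.

**Proposition 1** *Let $m_1=m_2$ and $g\in C^1([0,1])$. If $b=\frac12$, then*

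$$\mathbb E\big[\Delta\,L_{z_1}g(S)\big]=-\frac{z_2-z_1}{2z_2}\,\mathbb E\big[D(X_2)g'(S)\big].\tag{2}$$

*If $b=\hat\gamma$, then*

$$\mathbb E\big[\Delta\,L_{(z_1+z_2)/2}\,g(S)\big]=\frac{b-a}{2}\,\mathbb E\big[\Delta^2g'(S)\big].\tag{3}$$

**Proof.** Identity (10) of Appendix A, applied conditionally on the other asset, gives

$$z_1\mathbb E[(X_1-m)g(S)]=a\,\mathbb E[D(X_1)g'(S)],\qquad z_2\mathbb E[(X_2-m)g(S)]=b\,\mathbb E[D(X_2)g'(S)].\tag{4}$$

Moreover,

$$D(X_2)-D(X_1)=\Delta(1-X_1-X_2)=-2\Delta\big(S-\tfrac12\big)+(b-a)\Delta^2.\tag{5}$$

If $a=b=\frac12$, subtracting the identities (4) and using (5) yields

$$z_1\mathbb E[\Delta g(S)]+(z_2-z_1)\mathbb E[(X_2-m)g(S)]=-\mathbb E\big[\Delta(S-\tfrac12)g'(S)\big].$$

The second identity in (4) turns this into (2).

If $b=\hat\gamma$, then $a/z_1=b/z_2=1/(z_1+z_2)$, so (4) gives

$$(z_1+z_2)\,\mathbb E[\Delta g(S)]=\mathbb E\big[(D(X_2)-D(X_1))g'(S)\big].$$

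Together with (5), this is (3). □

The right-hand sides of (2) and (3) have a known sign when $g$ decreases. It remains to observe that every marginal utility equals $L_kg$ for some decreasing $g$.

**Proposition 2** *If $m_1=m_2$, then $\gamma_u$ lies between $\frac12$ and $\hat\gamma$ for every $u\in\mathcal U$.*

**Proof.** By symmetry, assume $z_1\le z_2$. Given $k>0$, put

$$g(s)=\int_0^1t^{k-1}u'\big(\tfrac12+t(s-\tfrac12)\big)\,dt.$$

Then $g\in C^1([0,1])$, $g'<0$, and

$$L_kg(s)=\int_0^1\frac{d}{dt}\Big[t^ku'\big(\tfrac12+t(s-\tfrac12)\big)\Big]dt=u'(s).$$

With $k=z_1$, equation (2) shows that the derivative $\mathbb E[\Delta u'(S_\gamma)]$ of the expected utility is non-negative at $\gamma=\frac12$. With $k=(z_1+z_2)/2$, equation (3) shows that it is non-positive at $\gamma=\hat\gamma$. Strict concavity gives the result. □

No assumption on the shape of the densities was made. In particular, they may be $U$-shaped.

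# 4 | ADVANCED THEORY: THE GUARANTEED RATIO ON THE WHOLE DOME

## 4.1 | From a vertical segment to an arbitrary pair

When $m_1\le m_2$, let $\tilde X_2\sim\text{Beta}(\alpha_2,\tilde\beta_2)$ be independent of $X_1$, where

$$\tilde\beta_2=\alpha_2\beta_1/\alpha_1\ge\beta_2.$$

This asset has the mean of $X_1$ and the first parameter of $X_2$.

**Lemma 4** *If $m_1\le m_2$, then $\rho(X_1,X_2)\ge\rho(X_1,\tilde X_2)$.*

**Proof.** See Appendix B.

Proposition 2 gives $\rho(X_1,\tilde X_2)\ge\min(1,\alpha_2/\alpha_1)$. Together with Lemmas 3 and 4, this proves our main result.

**Theorem 1** *Let $X_1,X_2$ be independent Beta assets with $m_1\le m_2$. Then*

$$\min\Big(1,\frac{\alpha_2}{\alpha_1}\Big)\le\rho\le\frac{\alpha_2}{\alpha_1}.$$

*In particular, $\rho=\alpha_2/\alpha_1$ whenever $\alpha_1\ge\alpha_2$. By Lemma 1, this includes every pair that is not SSD-comparable.*

## 4.2 | Exact efficient sets

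The upper bound can also be attained when $\alpha_1<\alpha_2$.

**Theorem 2** *Let $m_1\le m_2$, $\alpha_1<\alpha_2$ and $\max(\beta_1,\beta_2)\ge1$. Then $\rho=\alpha_2/\alpha_1$ if and only if (1) holds.*

**Proof.** See Appendix B.

The earlier results [4, 5] require first-order dominance, which for Beta assets forces $\alpha_1\le\alpha_2$ and $\beta_1\ge\beta_2$. All such pairs with $\beta_1\ge1$ satisfy (1), so their bound of one half can be replaced by the best possible bound $\hat\gamma$. For Beta$(2,10)$ and Beta$(8,10)$, for instance, every investor puts more than 80% in the second asset.

**Corollary 1** *Let $m_1<m_2$. Assume either that $\alpha_1\ge\alpha_2$, or that $\beta_1\ge1$ and (1) holds. Then*

*(i) $\{\gamma_u:u\in\mathcal U\}=(\hat\gamma,1]$, and each of these shares is chosen by a CARA investor;*

*(ii) the set of efficient shares is $[\hat\gamma,1]$, and every investor strictly prefers $\hat\gamma$ to any smaller share.*

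**Proof.** See Appendix B.

Within this range of parameters, the efficient set does not depend on $\beta_1$ or $\beta_2$.

## 4.3 | The remaining pairs

For $\alpha_1<\alpha_2$ and $m_1\le m_2$, condition (1) fails exactly when the means are close, in the sense that

$$\frac1{m_1}-\frac1{m_2}<\frac1{\alpha_1}-\frac1{\alpha_2}.$$

Then $\rho<\alpha_2/\alpha_1$ by Lemma 3. To bound the gap, we need to control the variance of one asset given the return of the portfolio. The next lemma says that all log-concave reweightings of a given Beta distribution lie under a scaled copy of the dome.

**Lemma 5** *Let $Z$ have mean $s$ and a density on $(0,1)$ proportional to $x^{\alpha-1}(1-x)^{\beta-1}\ell(x)$, where $\alpha,\beta>0$ and $\ell\ge0$ is log-concave. Then*

$$\operatorname{Var}(Z)\le\frac{D(s)}{1+2\sqrt{\alpha\beta}}.$$

**Proof.** See Appendix B.

**Theorem 3** *Let $m_1\le m_2$ and $\alpha_1<\alpha_2$, and assume that $f_1$ or $f_2$ is log-concave. Put $\varepsilon=1/(1+2\sqrt{\alpha_1\beta_1})$ and let $\rho_0$ be the positive root of*

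$$\rho_0^2=(1-\varepsilon)\frac{\alpha_2}{\alpha_1}\rho_0+\varepsilon.\tag{6}$$

*Then $\rho\ge\rho_0>1$. In particular,*

$$(1-\varepsilon)\frac{\alpha_2}{\alpha_1}\le\rho\le\frac{\alpha_2}{\alpha_1}.\tag{7}$$

**Proof.** See Appendix B.

When $X_1$ is symmetric, the factor $1-\varepsilon$ in (7) cannot be replaced by a larger one that depends only on $X_1$. To see this, take $X_2$ symmetric as well. An investor with quadratic utility minimizes the variance, so $\rho\le(2\alpha_2+1)/(2\alpha_1+1)$. The lower bound in (7) is $2\alpha_2/(2\alpha_1+1)$, and the ratio of the two bounds tends to one as $\alpha_2\to\infty$.

Preferences may thus matter very little. For Beta$(10,40)$ and Beta$(30,120)$, Theorem 3 and Proposition 2 show that every investor puts between 74.5% and 75% in the second asset.

# 5 | APPLICATIONS: DEMAND, MANY ASSETS, AND MEAN-VARIANCE ANALYSIS

## 5.1 | Preference and demand define the same order

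For a risk-free rate $r\in(0,1)$, let $\gamma_u(X,r)$ be the maximizer of $\mathbb Eu(r+\gamma(X-r))$ over $\gamma\in[0,1]$. This is the demand studied for CARA utility in [3, Section 5].

**Theorem 4** *For independent Beta assets $X_1,X_2$, the following statements are equivalent.*

*(i) $X_1\preccurlyeq_{\rm ssd}X_2$.*

*(ii) Every investor who divides wealth between $X_1$ and $X_2$ puts at least half in $X_2$.*

*(iii) $\gamma_u(X_1,r)\le\gamma_u(X_2,r)$ for all $u\in\mathcal U$ and all $r\in(0,1)$.*

**Proof.** See Appendix B.

Statement (iii) is Gollier's portfolio dominance [11], which in general is strictly stronger than SSD. Inside the dome, the passage from preference to demand is therefore valid. In particular, no investor buys more of a Beta asset when its variance rises at a constant mean.

## 5.2 | Markets with many assets

Let $X_1,\dots,X_n$ be independent Beta assets, $n\ge2$. Each investor has a unique optimal portfolio $w=(w_1,\dots,w_n)$ subject to $w_i\ge0$ and $\sum_iw_i=1$.

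**Theorem 5** *The following statements hold.*

*(i) Every optimal portfolio satisfies $w_j\ge\rho(X_i,X_j)\,w_i$ for $i\ne j$. In particular, $X_i\preccurlyeq_{\rm ssd}X_j$ implies $w_i\le w_j$.*

*(ii) Let $m_1<\dots<m_n$, and let each pair $(X_i,X_{i+1})$ satisfy the assumptions of Corollary 1, as happens when no asset dominates another. Then $w_i/\alpha_i$ is non-decreasing in $i$ for every optimal portfolio. The expected returns of the optimal portfolios form exactly the interval $(\hat m,m_n]$, where*

$$\hat m=\frac{\sum_i\alpha_im_i}{\sum_i\alpha_i}.$$

*(iii) Let all the assets have the same mean $m$ and log-concave densities, and put $c=1/(2\sqrt{D(m)})$. Then every optimal portfolio satisfies*

$$\frac{z_i}{\sum_j(z_j+c)}\le w_i\le\frac{z_i+c}{\sum_jz_j}.$$

**Proof.** See Appendix B.

In (ii), the portfolio with weights proportional to the $\alpha_i$ plays the part that the minimum-variance portfolio plays in mean-variance analysis. It marks the lower end of the expected returns that investors choose.

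## 5.3 | Comparison with the mean-variance rule

For two assets with $m_1<m_2$, the mean-variance efficient shares form the interval $[v_1/(v_1+v_2),1]$. Corollary 1 shows that this interval can be too large or too small.

*Can all investors reject a mean-variance efficient portfolio?* Under the assumptions of Corollary 1, this happens exactly when $\alpha_1v_1<\alpha_2v_2$. Take the non-comparable assets Beta$(3,27)$ and Beta$(2,8)$, with means $0.1$ and $0.2$. The mean-variance rule accepts every share from $99/595\approx16.6\%$ upward. Yet every investor strictly prefers 40% to any smaller share.

*Can the rule exclude optimal portfolios?* Take the non-comparable pair of [3, Section 4.5], with means $0.35$ and $0.92$ and common variance $0.07$. The mean-variance rule requires at least 50% in the second asset. Here $\alpha_1=0.7875$ and $\alpha_2\approx0.0473$, so every share above $\hat\gamma\approx5.7\%$ is optimal for some CARA investor.

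# 6 | CONCLUSION

For independent Beta assets, second-order stochastic dominance determines which asset all risk averters hold in the larger amount. When neither of two assets dominates, the ratio of their first parameters determines the efficient set.

We have not computed $\rho$ for every pair. When $m_1\le m_2$ and $\alpha_1<\alpha_2$, we have only bounds if (1) fails or if $\beta_1,\beta_2<1$. It would also be interesting to treat other Pearson families, since the proof of Proposition 1 rests on the fact that $D$ is quadratic.

# A | BACKGROUND ON THE BETA DISTRIBUTION

Let $X\sim\text{Beta}(\alpha,\beta)$, with $z=\alpha+\beta$, mean $m$, and density $f$ extended by zero outside $(0,1)$. On $(0,1)$ we have $(Df)'(x)=z(m-x)f(x)$, and $Df$ tends to zero at both endpoints. Hence, for all real $t$,

$$z\,\mathbb E\big[(m-X)\mathbf 1_{\{X\le t\}}\big]=D(t)f(t).\tag{8}$$

For an integrable $V$, a $[0,1]$-valued $W$ and $h\in C^1([0,1])$, Fubini's theorem gives

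$$\mathbb E[Vh(W)]=h(1)\,\mathbb EV-\int_0^1\mathbb E\big[V\mathbf 1_{\{W\le t\}}\big]h'(t)\,dt.\tag{9}$$

Combining (8) and (9) yields the well-known Stein identity (see, e.g., [15])

$$z\,\mathbb E[(X-m)h(X)]=\mathbb E[D(X)h'(X)].\tag{10}$$

For real $t$, let $\mu(t)=\mathbb E[Xe^{-tX}]/\mathbb E[e^{-tX}]$ be the mean of the exponentially tilted distribution. Its variance is $-\mu'(t)$, and $\mu$ is a smooth decreasing bijection from $\mathbb R$ onto $(0,1)$ with $\mu(0)=m$. By Watson's lemma, as $t\to+\infty$,

$$\int_0^1x^{\alpha-1}(1-x)^{\beta-1}e^{-tx}dx=\frac{\Gamma(\alpha)}{t^\alpha}\Big(1-\frac{\alpha(\beta-1)}t+O(t^{-2})\Big).\tag{11}$$

Applying (11) with $\alpha+1$ and with $\alpha$, we get

$$\mu(t)=\frac\alpha t\Big(1-\frac{\beta-1}t+O(t^{-2})\Big).\tag{12}$$

We write $\mu_i$ for the function attached to $X_i$.

# B | TECHNICAL PROPOSITIONS AND PROOFS

**Proof of Lemma 2 —** The derivative of $\gamma\mapsto\mathbb Eu(S_\gamma)$ at $b$ is $\mathbb E[\Delta u'(S)]$. By strict concavity, (i) and (ii) are equivalent. By (9),

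$$\mathbb E[\Delta u'(S)]=u'(1)(m_2-m_1)-\int_0^1H(s)u''(s)\,ds.$$

Since $H(1)=m_2-m_1$, statement (iii) implies (ii), with strict inequality if $m_1<m_2$. Conversely, apply (ii) with $u'(x)=1/(1+e^{k(x-s)})$ and let $k\to\infty$. As $S$ has no atoms, we obtain $H(s)\ge0$. □

**Proof of Lemma 3 —** For $u(x)=-e^{-\lambda x}$, independence shows that the derivative of the expected utility at $\gamma$ has the sign of

$$K(\lambda,\gamma)=\mu_2(\lambda\gamma)-\mu_1(\lambda(1-\gamma)).\tag{13}$$

If $m_1>m_2$, then $K(\lambda,0)<0$ for small $\lambda$, so $\rho=0$.

If $\hat\gamma<\gamma<1$, then (12) gives

$$\lim_{\lambda\to\infty}\lambda K(\lambda,\gamma)=\frac{\alpha_2}\gamma-\frac{\alpha_1}{1-\gamma}<0.\tag{14}$$

Some investor therefore has $\gamma_u<\gamma$. Letting $\gamma\downarrow\hat\gamma$ proves $\rho\le\alpha_2/\alpha_1$.

Finally, with $\lambda=(\alpha_1+\alpha_2)\tau$, equation (12) gives

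$$K(\lambda,\hat\gamma)=\frac1{\tau^2}\Big(\frac{\beta_1-1}{\alpha_1}-\frac{\beta_2-1}{\alpha_2}\Big)+O(\tau^{-3}).$$

If (1) fails, this is negative for large $\tau$, and $\rho<\alpha_2/\alpha_1$. □

**Proof of Lemma 4 —** Let $\tilde f_2$ be the density of $\tilde X_2$. The ratio $\ell(y)=f_2(y)/\tilde f_2(y)$ is a positive multiple of $(1-y)^{\beta_2-\tilde\beta_2}$, so it extends to a positive non-decreasing function on $[0,1)$.

Take $a,b$ with $b/a\le\rho(X_1,\tilde X_2)$, fix $s\in(0,1)$, and put

$$k(y)=\mathbb E\big[(y-X_1)\mathbf 1_{\{aX_1+by\le s\}}\big].$$

For $y\ge s/b$ we have $k(y)=0$. For $y<s/b$, the sign of $k(y)$ is that of

$$y-\mathbb E\big[X_1\mid X_1\le(s-by)/a\big],$$

which increases with $y$ and is positive when $y>m_1$. So there is $y_0\in[0,m_1]$ such that $k\le0$ on $(0,y_0)$ and $k\ge0$ on $(y_0,1)$. Therefore

$$H(s)=\int_0^1k\,\ell\,\tilde f_2\ \ge\ \ell(y_0)\int_0^1k\,\tilde f_2\ \ge\ 0,$$

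where the last inequality is Lemma 2 for the pair $(X_1,\tilde X_2)$. Since $H$ is continuous, Lemma 2 gives $\rho(X_1,X_2)\ge b/a$. □

**Proof of Theorem 2 —** Necessity is part of Lemma 3. Assume (1). Together with $\max(\beta_1,\beta_2)\ge1$, it forces $\beta_1\ge1$. Put

$$N=\alpha_1+\alpha_2,\qquad a=\frac{\alpha_1}N<b=\frac{\alpha_2}N,\qquad\kappa=\frac{\beta_1-1}{\alpha_1}\ge0,\qquad\eta=\kappa\alpha_2-(\beta_2-1)\ge0.$$

We prove that $\mathbb E[\Delta\mid S]\ge0$, which implies $H\ge0$. The method is to pair points on a level set, a device also used for weighted sums by Yu [16].

*An auxiliary function.* On $(-1/a,1/b)$, let

$$\psi(t)=a\ln(1-bt)+b\ln(1+at),\qquad\psi'(t)=\frac{-abt}{(1-bt)(1+at)}.$$

This function strictly increases for $t<0$ and strictly decreases for $t>0$. For $0<t<1/b$ we have $0<(1-bt)(1+at)<(1+bt)(1-at)$, because $a<b$. Hence $\psi'(t)+\psi'(-t)<0$, and

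$$\psi(t)\le\psi(-t)\qquad(0\le t<1/b).\tag{15}$$

*The pairing.* Fix $s\in(0,1)$. For $\delta\in(-s/a,s/b)$, write $x=s-b\delta$ and $y=s+a\delta$. The density of $(S,\Delta)$ at $(s,\delta)$ is a constant multiple of $x^{\alpha_1-1}y^{\alpha_2-1}h(\delta)$, where

$$h(\delta)=(1-x)^{\beta_1-1}(1-y)^{\beta_2-1}\quad\text{if }x,y<1,\qquad h(\delta)=0\quad\text{otherwise}.$$

It vanishes for other $\delta$, and it is integrable in $\delta$ for almost every $s$. The function

$$P(\delta)=x^{\alpha_1}y^{\alpha_2}=s^Ne^{N\psi(\delta/s)}$$

satisfies $P'(\delta)=-Nab\,\delta\,x^{\alpha_1-1}y^{\alpha_2-1}$. It rises from $0$ to $s^N$ on $(-s/a,0]$ and falls back to $0$ on $[0,s/b)$. For $p\in(0,s^N)$, define $d_+,d_->0$ by $P(d_+)=P(-d_-)=p$. Substituting $p=P(\delta)$ on each side of zero gives

$$\int\delta\,x^{\alpha_1-1}y^{\alpha_2-1}h(\delta)\,d\delta=\frac1{Nab}\int_0^{s^N}\big[h(d_+)-h(-d_-)\big]\,dp.$$

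It suffices to show that $h(d_+)\ge h(-d_-)$.

*The comparison.* By (15), $\psi(-d_-/s)=\psi(d_+/s)\le\psi(-d_+/s)$, so $d_-\ge d_+$. If $s+bd_-\ge1$, then $h(-d_-)=0$ and we are done. Otherwise $s+ad_+<s+bd_-<1$, so $x,y<1$ at both points, and there

$$h(\delta)=(1-s)^{N\kappa}\exp\Big[N\kappa\,\psi\Big(\frac{-\delta}{1-s}\Big)\Big]\,(1-s-a\delta)^{-\eta}.$$

The last factor is non-decreasing in $\delta$. For the middle factor, $d_+\le d_-<(1-s)/b$ and (15) give

$$\psi\Big(\frac{d_-}{1-s}\Big)\le\psi\Big(\frac{d_+}{1-s}\Big)\le\psi\Big(\frac{-d_+}{1-s}\Big).$$

Thus $h(d_+)\ge h(-d_-)$. Lemmas 2 and 3 now give $\rho=b/a=\alpha_2/\alpha_1$. □

**Proof of Corollary 1 —** By Theorem 1 or Theorem 2, $\rho=\alpha_2/\alpha_1$. Lemma 2 then gives $\gamma_u>\hat\gamma$ for all $u$.

Let $\hat\gamma<\gamma<1$. The function $K(\cdot,\gamma)$ in (13) is continuous, equals $m_2-m_1>0$ at zero, and is eventually negative by (14). At any of its zeros, $\gamma$ is the CARA optimum. Also, $K(\lambda,1)>0$ for small $\lambda$, and then the optimum is $1$. This proves (i).

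Each share in $(\hat\gamma,1]$ is the unique optimum of some investor, so it is efficient. Every expected utility is strictly increasing on $[0,\hat\gamma]$, so all investors strictly prefer $\hat\gamma$ to any smaller share.

It remains to exclude that some $\gamma>\hat\gamma$ is weakly preferred to $\hat\gamma$ by all investors. By concavity we may assume $\gamma<1$. By (11), as $\lambda\to\infty$,

$$\frac{\mathbb Ee^{-\lambda S_\gamma}}{\mathbb Ee^{-\lambda S_{\hat\gamma}}}\longrightarrow\frac{(1-\hat\gamma)^{\alpha_1}\hat\gamma^{\alpha_2}}{(1-\gamma)^{\alpha_1}\gamma^{\alpha_2}}>1.$$

A CARA investor with large $\lambda$ thus strictly prefers $\hat\gamma$. □

**Proof of Lemma 5 —** We use the notation of Appendix A.

*Reduction to exponential tilts.* This step is Whitt's comparison by relative log-concavity [17]. Choose $t$ with $\mu(t)=s$, and let $f_t\propto e^{-tx}f$ be the tilted density. The ratio $f_Z/f_t$ is log-concave, so $\{f_Z\ge f_t\}\cap(0,1)$ is a non-empty interval, with endpoints $x_1\le x_2$. On $(0,1)$ we then have

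$$(x-x_1)(x-x_2)\big(f_Z(x)-f_t(x)\big)\le0.$$

Both densities have mean $s$, so integration gives $\operatorname{Var}(Z)\le-\mu'(t)$.

*The bound for tilts.* The quantity $D(\mu)+\mu'$ is the tilted expectation of $D(X)$, so it is positive. Define the smooth function

$$\Lambda(t)=\frac{D(\mu)}{D(\mu)+\mu'}>1,\qquad\text{so that}\qquad-\mu'=D(\mu)\,\frac{\Lambda-1}\Lambda.\tag{16}$$

It suffices to prove $\Lambda\le1+1/(2\sqrt{\alpha\beta})$. Other bounds on this function follow from Sra and Karp [18, Theorem 3.2].

Identity (10) with $h(x)=e^{-tx}$ gives $z(m-\mu)=t\,(D(\mu)+\mu')$. Hence

$$\Lambda(t)=\frac{t\,D(\mu)}{z(m-\mu)}\qquad(t\ne0).\tag{17}$$

By (12), $\Lambda\to1$ as $t\to+\infty$. Replacing $X$ by $1-X$ gives the same limit as $t\to-\infty$. So $\Lambda$ attains its maximum.

If the maximum is at $t=0$, it equals $1+1/z$, and $z\ge2\sqrt{\alpha\beta}$ gives the claim. Otherwise, the logarithmic derivative of (17) vanishes there:

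$$\frac1t+\mu'\Big[\frac{1-2\mu}{D(\mu)}+\frac1{m-\mu}\Big]=0.$$

Substitute $\mu'$ from (16) and $1/t$ from (17), and multiply by $\Lambda(m-\mu)$. This yields

$$\frac{D(\mu)}z=(\Lambda-1)\big[(1-2\mu)(m-\mu)+D(\mu)\big]=(\Lambda-1)\big[m(1-\mu)^2+(1-m)\mu^2\big].$$

By the inequality of arithmetic and geometric means,

$$\Lambda-1=\frac{\mu(1-\mu)}{\alpha(1-\mu)^2+\beta\mu^2}\le\frac1{2\sqrt{\alpha\beta}}.\qquad\square$$

**Proof of Theorem 3 —** Write $\hat\rho=\alpha_2/\alpha_1>1$. The polynomial $x^2-(1-\varepsilon)\hat\rho x-\varepsilon$ is negative at $1$ and at $(1-\varepsilon)\hat\rho$, so $\rho_0$ exceeds both numbers. It remains to prove $\rho\ge\rho_0$.

We have $\alpha_2=\max(\alpha_1,\alpha_2)$ and $\tilde\beta_2\ge\max(\beta_1,\beta_2)$, so $\tilde X_2$ has a log-concave density. By Lemma 4, we may therefore assume that $m_1=m_2=m$ and that $f_2$ is log-concave, hence bounded. Then $z_2/z_1=\hat\rho$. Choose $a,b$ with $b/a=\rho_0$.

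For a polynomial $Q$, the function

$$I_Q(s)=\frac1b\int_0^1Q(x,y)f_1(x)f_2(y)\,dx,\qquad y=\frac{s-ax}b,$$

is continuous in $s$ by dominated convergence. The function $p=I_1$ is the density of $S$ and is positive on $(0,1)$. We take $I_Q(s)/p(s)$ as the version of $\mathbb E[Q(X_1,X_2)\mid S=s]$. Thus $H$ is continuously differentiable, with $H'(s)=p(s)\mathbb E[\Delta\mid S=s]$ and $H(0)=H(1)=0$.

Write $\Delta=(m-X_1)-(m-X_2)$ and apply (8) to each asset conditionally on the other. After the substitution $y=(s-ax)/b$ in the first term, we obtain

$$H(s)=p(s)\Big(\frac a{z_1}\mathbb E[D(X_1)\mid S=s]-\frac b{z_2}\mathbb E[D(X_2)\mid S=s]\Big).\tag{18}$$

Suppose that $H$ has a negative minimum, attained at $s\in(0,1)$. Then $\mathbb E[\Delta\mid S=s]=0$, so both assets have conditional mean $s$. Write $\operatorname{Var}(X_1\mid S=s)=\omega D(s)$. Since $aX_1+bX_2=s$, we have $\operatorname{Var}(X_2\mid S=s)=\omega D(s)/\rho_0^2$.

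The conditional density of $X_1$ is proportional to $f_1(x)f_2((s-ax)/b)$, so Lemma 5 gives $\omega\le\varepsilon$. Equation (18) becomes

$$H(s)=p(s)D(s)\Big(\frac a{z_1}(1-\omega)-\frac b{z_2}\Big(1-\frac\omega{\rho_0^2}\Big)\Big)=\frac{a\,p(s)D(s)}{z_2\rho_0}\Big[(1-\omega)\hat\rho\rho_0+\omega-\rho_0^2\Big].$$

The bracket decreases in $\omega$, because $\hat\rho\rho_0>1$, and it vanishes at $\omega=\varepsilon$ by (6). So $H(s)\ge0$, a contradiction. Hence $H\ge0$, and Lemma 2 gives $\rho\ge\rho_0$. □

**Proof of Theorem 4 —** Statement (ii) says that $\rho\ge1$. It is equivalent to (i) by Lemmas 1 and 3 and Theorem 1.

*(i) implies (iii).* We use the sufficiency part of Gollier's criterion [10]. For a Beta asset $X$, put $T_X(t)=\mathbb E[(X-r)\mathbf 1_{\{X\le t\}}]$. Suppose that $G=T_X-kT_Y\le0$ on $[0,1]$ for some $k>0$. For each $\gamma\in[0,1]$, the function $h(x)=u'(r+\gamma(x-r))$ is positive and non-increasing, so (9) gives

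$$\mathbb E[(X-r)h(X)]\le k\,\mathbb E[(Y-r)h(Y)].$$

If $\gamma_u(X,r)>0$, the left side is non-negative at $\gamma=\gamma_u(X,r)$. Hence $\gamma_u(Y,r)\ge\gamma_u(X,r)$.

With $R=f_X/f_Y$, we have $G(0)=0$ and

$$G'(t)=(t-r)(R(t)-k)f_Y(t).$$

We apply the criterion twice, passing through $\tilde X_2$.

For $(X,Y)=(\tilde X_2,X_2)$, the ratio $R$ is non-increasing, and $k=R(r)$ gives $G'\le0$. This is the likelihood ratio case of [4].

For $(X,Y)=(X_1,\tilde X_2)$, write $m=m_1$. We may assume $\alpha_1<\alpha_2$. We may also assume $r<m$, since otherwise both demands vanish. The ratio $R$ is a multiple of a negative power of $t^m(1-t)^{1-m}$. It strictly decreases on $(0,m]$, strictly increases on $[m,1)$, tends to infinity at both ends, and satisfies $R(m)<1$.

Take $k=\max(1,R(r))$. The equation $R=k$ has two roots $t_1\le r<m<t_2$. On the successive intervals cut out by $t_1,r,t_2$, the signs of $G'$ are $-,+,-,+$, where the second interval may be empty. It is thus enough to check $G$ at $1$ and at $r$.

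- We have $G(1)=(1-k)(m-r)\le0$.
- If $k=R(r)$, then $t_1=r$, and $G(r)\le G(0)=0$.
- If $k=1$, then $G(r)=\mathbb E(r-\tilde X_2)_+-\mathbb E(r-X_1)_+\le0$ by Lemma 1.

*(iii) implies (i).* If $m_1>m_2$, any $r\in(m_2,m_1)$ gives $\gamma_u(X_1,r)>0=\gamma_u(X_2,r)$. Suppose next that $\alpha_1>\alpha_2$. For $r<\min(m_1,m_2)$, the CARA demand for $X_i$ is $\min(1,\mu_i^{-1}(r)/\lambda)$. By (12), $\mu_i^{-1}(r)\sim\alpha_i/r$ as $r\downarrow0$. Taking $r$ small and then $\lambda$ large contradicts (iii). Lemma 1 concludes the proof. □

**Proof of Theorem 5 —**

*(i)* We may assume $W=w_i+w_j>0$. By independence, the function

$$\bar u(x)=\mathbb E\,u\Big(Wx+\sum_{k\ne i,j}w_kX_k\Big)$$

belongs to $\mathcal U$ and has $w_j/W$ as its optimal share for the pair $(X_i,X_j)$. The inequality follows from the definition of $\rho$, and the last assertion from Theorem 4.

*(ii)* By (i) and Theorems 1 and 2, $w_i/\alpha_i$ is non-decreasing. Chebyshev's sum inequality with weights $\alpha_i$ gives $\sum_iw_im_i\ge\hat m$, with equality only if $w_i/\alpha_i$ is constant. Equality would make $\hat\gamma$ optimal for $\bar u$ and the pair $(X_1,X_2)$, contrary to Corollary 1. So all optimal expected returns lie in $(\hat m,m_n]$.

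Conversely, let $w(\lambda)$ be the CARA optimum. It is continuous in $\lambda>0$, by uniqueness and compactness. The first-order conditions provide a number $\nu=\nu(\lambda)$ such that

$$\mu_i(\lambda w_i)\le\nu\ \text{ for all }i,\qquad\text{with equality if }w_i>0.$$

For small $\lambda$ we have $\nu\ge\mu_n(\lambda)>m_{n-1}$, which forces $w_n=1$.

As $\lambda\to\infty$, some weight is at least $1/n$, so $\nu\le\max_j\mu_j(\lambda/n)\to0$. Hence $\lambda w_i\to\infty$ for every $i$, and (12) gives $\lambda\nu w_i\to\alpha_i$. It follows that $w_i\to\alpha_i/\sum_j\alpha_j$. By continuity, the expected return of $w(\lambda)$ takes every value in $(\hat m,m_n]$.

*(iii)* Here $\alpha_j/\alpha_i=z_j/z_i$ and $2\sqrt{\alpha_i\beta_i}=z_i/c$. Theorem 1 (if $z_i\ge z_j$) and inequality (7) (if $z_i<z_j$) give $\rho(X_i,X_j)\ge z_j/(z_i+c)$ for $i\ne j$. By (i),

$$(z_i+c)\,w_j\ge z_j\,w_i,$$

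and this also holds for $i=j$. Summing over $i$ gives the lower bound, and summing over $j$ gives the upper bound. □
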